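\documentclass[10pt,leqno]{amsart}
\usepackage{geometry,amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bc}{\overline B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}
\title[A Cap Formula for Constrained Quantization]
{A Cap Formula for Constrained Quantization of Log-Concave Measures
under Arbitrary Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a probability on $\R^D$, let $S$ be a nonempty closed set, and let
$\mu$ be the image of $P$ under a nearest-point map onto $S$. With
$b=\dist(\cdot,S)$, the constrained quantization excess is
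\[
 \Delta_{n,r}=\inf_{\alpha\subset S,\ 1\le|\alpha|\le n}
 \int\bigl(\dist(x,\alpha)^r-b(x)^r\bigr)\,dP(x).
\]
For log-concave $P$ and every $S$, we determine the quadratic excess up to
constant factors in the error and in the codebook size. Put
\[
 \Psi(\lambda)=\int_0^\infty
 P\Bigl\{x:\ t\,\mu\bigl(\Bc(x,\sqrt{b(x)^2+t})\bigr)<\lambda\Bigr\}\,dt .
\]
Then, for every $\lambda>0$,
\[
 \Delta_{n,2}\le50\Psi(\lambda)\ \text{ if }
 n\ge125\cdot3^D\frac{\Psi(\lambda)}\lambda,\qquad
 \Delta_{n,2}\ge\frac{\Psi(\lambda)}6\ \text{ if }
 n\le4^{-D-1}\frac{\Psi(\lambda)}\lambda .
\]
If $P$ is compactly supported and comparable to a log-concave probability,
a localized form of $\Psi$ gives exact formulas for the lower and upper
constrained quantization dimensions of every finite order. For Gaussian $P$
we prove a dimension-free characterization of $\Delta_{n,2}$, up to an
absolute factor, a fixed power of $n$, and an additive term of order $1/n$.
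In the same sense, one random construction is optimal for all constraints:
sample from $P$, contract the samples toward the mean by the factor $3/5$,
and project them onto $S$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and the problem}
The error of ordinary quantization \cite{GL} is governed by the masses of
small balls. Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} express the upper
quantization dimension of a compactly supported measure through its
$L^q$-spectrum, and Kesseb\"ohmer \cite{Kes} obtains both dimensions from
ball counts. For Gaussian measures in infinite dimensions, Dereich,
Fehringer, Matoussi and Scheutzow \cite{DFMS} and Dereich \cite{Der} relate
the error to small ball probabilities.

When the centers are confined to a closed set $S$, the quantity of interest
is the excess of the error over its limit. Pandey and Roychowdhury \cite{PR}
show by explicit solutions that its decay depends on $S$.
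Qian \cite{Qian} treats general closed constraints by comparing the excess
with ordinary quantization errors of the projected measure $\mu$. The upper
comparison there is unconditional, while the lower one requires a
power-growth condition with an exponent $\beta$. For an Ahlfors $d$-regular
$\mu$, the two place the constrained dimension in $[d/\beta,d]$. The excess
of order two is also a Bregman divergence, but the Zador theorems for such
divergences \cite{LB,BP} assume smoothness and strict convexity, which a
general constraint does not provide.

These results leave open which quantity determines the excess. The intrinsic
geometry of $\mu$ does not. The lifted Cantor distribution of \cite{Qian} has
dimension $d/2$, whereas Example~\ref{ex:cantor} below has a bi-Lipschitz
equivalent projected measure and dimension $d/(1+d)$.

We answer the question for log-concave sources, with no hypothesis on the
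closed set $S$. The projected measure is still the right object, but it has
to be evaluated on balls centered at the \emph{source} point, with radius
slightly larger than the distance to $S$. We call the part of $S$ in such a
ball a \emph{cap}. Our first theorem recovers the quadratic excess from the
cap masses at every codebook size. The second gives the lower and upper
dimensions at every finite order for compactly supported sources comparable
to a log-concave one, for instance for densities bounded above and below on
a convex body. The third extends the link between Gaussian quantization and
small ball probabilities to constrained codebooks, with constants
independent of the dimension. General singular sources and the order
$r=\infty$ are not covered. Example~\ref{ex:fail} shows that the first
theorem fails without a hypothesis on the source.

The main difficulty is that the excess satisfies no triangle inequality. We
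use instead an inequality along segments, based on the Jensen difference of
Burbea and Rao \cite{BR}, together with the fact that $P\otimes P$ is stable
under contraction of a pair of points toward its midpoint. For a greedy
codebook this yields a distributional inequality of the Burkholder--Gundy
type \cite{BG}. Two earlier constructions are close to our functional.
Mettu and Plaxton \cite{MP} balance radius against ball mass in metric
facility location. Sch\"utt \cite{Sch} bounds the outer polytopal
approximation of a convex body from below by its illumination body, and the
inner approximation from above by its floating body. The symmetric sets in
our Gaussian argument are versions of Macbeath regions \cite{Mac,BL}.

\subsection{Notation and main results}
Let $S\subset\R^D$ be nonempty and closed, and put $b(x)=\dist(x,S)$. Fix a
Borel map $T:\R^D\to S$ with $|x-Tx|=b(x)$; one exists by
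\cite[Corollary~14.6]{RW}. For a probability $P$ with support $K$, let
$\mu=T_*P$. A codebook is a nonempty finite set $\alpha\subset S$. For
$0<r<\infty$ define
\[
 c_r(x,a)=|x-a|^r-b(x)^r,\qquad
 \Delta_r(\alpha)=\int\min_{a\in\alpha}c_r(x,a)\,dP(x),\qquad
 \Delta_{n,r}=\inf_{|\alpha|\le n}\Delta_r(\alpha),
\]
and write $c=c_2$. The penalized excess and the dimensions are
\[
 \Phi_r(\lambda)=\inf_{n\ge1}(\Delta_{n,r}+\lambda n),\qquad
 \underline d_r=\liminf_{n\to\infty}\frac{\log n}{-\log\Delta_{n,r}},\qquad
 \overline d_r=\limsup_{n\to\infty}\frac{\log n}{-\log\Delta_{n,r}},
\]
where both dimensions are zero if $\Delta_{n,r}$ vanishes for some $n$. The
hatted dimensions of \cite{Qian} are $r\underline d_r$ and $r\overline d_r$.
If $\int b\,dP>0$, the additive dimensions of \cite{Qian} are
$\underline d_r$ and $\overline d_r$.

We say that $P$ is \emph{log-concave of dimension $k$} if it has a
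log-concave density with respect to Lebesgue measure on a $k$-dimensional
affine subspace, $1\le k\le D$. Two measures are \emph{comparable} if each is
at most a constant multiple of the other. Define the cap mass and the cap
functional by
\begin{equation}\label{eq:Psi}
 m(x,t)=\mu\bigl(\Bc(x,\sqrt{b(x)^2+t})\bigr),\qquad
 \Psi(\lambda)=\int_0^\infty P\{x:t\,m(x,t)<\lambda\}\,dt .
\end{equation}
Equivalently, $m(x,t)=P\{z:c(x,Tz)\le t\}$.

\begin{theorem}[Cap formula]\label{thm:cap}
Let $P$ be log-concave of dimension $k$, and let $S$ be any nonempty closed
set. For every $\lambda>0$ we have $\lambda\le\Psi(\lambda)<\infty$, and
\begin{align}
 \Delta_{n,2}&\le50\,\Psi(\lambda)
 &&\text{if }\ n\ge125\cdot3^k\,\Psi(\lambda)/\lambda,\label{eq:main-up}\\
 \Delta_{n,2}&\ge\tfrac16\Psi(\lambda)
 &&\text{if }\ n\le4^{-k-1}\,\Psi(\lambda)/\lambda.\label{eq:main-low}
\end{align}
Moreover,
\begin{equation}\label{eq:main-pen}
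 (2\cdot4^k)^{-1}\Psi(\lambda)\le\Phi_2(\lambda)
 \le(50+125\cdot3^k)\Psi(\lambda).
\end{equation}
\end{theorem}

Thus the curve $\lambda\mapsto(\Psi(\lambda)/\lambda,\Psi(\lambda))$ traces
the graph of $n\mapsto\Delta_{n,2}$, up to a constant factor in each
coordinate. The constants do not depend on $S$.

For other orders, the mass has to be localized when $K$ meets $S$; see
Example~\ref{ex:plane}. Put
\begin{equation}\label{eq:local}
 R=R(x,t)=(b(x)^r+t)^{1/r},\qquad
 m_r^\circ(x,t)=P\{z\in\Bc(x,R/2):Tz\in\Bc(x,R)\},
\end{equation}
and define $\Psi_r^\circ$ by \eqref{eq:Psi} with $m_r^\circ$ in place of $m$.

\begin{theorem}[Dimension formulas]\label{thm:dim}
Let $P$ be compactly supported and comparable to a log-concave probability.
Let $S$ be any nonempty closed set, and let $0<r<\infty$. There is a
constant $C$, independent of $\lambda$, such that
\begin{equation}\label{eq:all-r}
 \frac{\Psi_r^\circ(\lambda)}{C\log(1/\lambda)}\le\Phi_r(\lambda)
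 \le C\,\Psi_r^\circ(\lambda)\qquad(0<\lambda\le1/2).
\end{equation}
Consequently,
\begin{gather}
 1+\underline d_r=\liminf_{\lambda\downarrow0}
 \frac{\log\lambda}{\log\Psi_r^\circ(\lambda)},\qquad
 1+\overline d_r=\limsup_{\lambda\downarrow0}
 \frac{\log\lambda}{\log\Psi_r^\circ(\lambda)},\label{eq:dim}\\
 \frac1{1+\overline d_r}=\sup\Bigl\{p\ge0:
 \int_0^1\!\!\int\bigl(t\,m_r^\circ(x,t)\bigr)^{-p}\,dP(x)\,dt<\infty\Bigr\}.
 \label{eq:crit}
\end{gather}
If $r=2$ or $K\cap S=\varnothing$, then $\Phi_r\asymp\Psi$ on $(0,\infty)$,
and \eqref{eq:dim}--\eqref{eq:crit} also hold with $m$ and $\Psi$.
\end{theorem}

The size factors in Theorem~\ref{thm:cap} are exponential in $k$. For
Gaussian sources they can be replaced by a fixed power of $n$. Here the
ambient space may be any separable Hilbert space, provided that $S$ has a
Borel nearest-point map $T$. This holds for all closed convex $S$, and for
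all closed $S$ in finite dimensions.

Let $X\sim P=N(x_0,\Sigma)$ and
$W,W_1,W_2,\ldots\sim N(x_0,\frac9{25}\Sigma)$ be independent. For $n\ge2$
put
\begin{align*}
 \sigma_n(a)&=\min\{t\ge0:\Pr(c(X,a)\le t)\ge1/n\},&
 \tau_n(x)&=\inf_{a\in S}\max\{c(x,a),\sigma_n(a)\},\\
 \varrho_n(x)&=\min\{t\ge0:\Pr(c(x,TW)\le t)\ge1/n\}.
\end{align*}
The function $\sigma_n(a)$ inverts the small ball probability of the convex
function $c(\cdot,a)$. The function $\varrho_n(x)$ inverts the cap mass of
the contracted source. Set
\[
 \mathcal T_n=\E\tau_n(X),\quad \mathcal R_n=\E\varrho_n(X),\quad
 \mathcal E_n=\E\Delta_2(\{TW_1,\ldots,TW_n\}),\quad
 \Theta=\bigl(\E c(X,TW)^2\bigr)^{1/2}.
\]

\begin{theorem}[Dimension-free Gaussian estimates]\label{thm:gauss}
In this setting
$\Theta\le C\sqrt{\tr\Sigma}\,(b(x_0)+\sqrt{\tr\Sigma})$ with an absolute
constant $C$, and for every $n\ge2$,
\begin{equation}\label{eq:chain}
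 \Delta_{n^2,2}\le\mathcal E_{n^2}\le\mathcal R_n+\frac\Theta n,\qquad
 \mathcal R_{n^{34}}\le17\,\mathcal T_n+\frac\Theta n,\qquad
 \mathcal T_{n^4}\le3\Delta_{n,2}+\frac{3\Theta}n .
\end{equation}
In particular,
\begin{equation}\label{eq:oblivious}
 \mathcal E_{n^{272}}\le51\,\Delta_{n,2}+53\,\Theta/n .
\end{equation}
\end{theorem}

The four sequences in \eqref{eq:chain} are nonincreasing. Hence, if one of
them has exact order $(\log n)^{-\beta}$ for some $\beta>0$, so do the
others. The points $W_i$ are drawn without any knowledge of $S$. We have not
optimized the exponents.

Section~\ref{sec:prelim} contains the segment inequalities and the two
consequences of log-concavity that we need. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the upper and lower halves of
Theorems~\ref{thm:cap} and~\ref{thm:dim}. Section~\ref{sec:gauss} proves
Theorem~\ref{thm:gauss}, and Section~\ref{sec:examples} gives examples. The
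appendix converts penalized estimates into dimensions.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The excess along a segment}
The quadratic excess is continuous in $x$ and satisfies
\begin{equation}\label{eq:affine}
 c\ge0,\qquad c(x,Tx)=0,\qquad
 c(\cdot,a)-c(\cdot,a')\text{ is affine for }a,a'\in S .
\end{equation}
Therefore
\begin{equation}\label{eq:J}
 J(x,z)=c(x,a)+c(z,a)-2c\bigl(\tfrac{x+z}2,a\bigr)
\end{equation}
does not depend on $a\in S$. Taking $a=T(\frac{x+z}2)$ shows that
\begin{equation}\label{eq:Jmin}
 J(x,z)=\min_{a\in S}\{c(x,a)+c(z,a)\}\le c(x,Tz).
\end{equation}
For a pair $(x,z)$ we always write
\[
 w_1=\tfrac13(2x+z),\qquad w_2=\tfrac13(x+2z).
\]

\begin{lemma}\label{lem:segment}
Each function $c(\cdot,a)$ is convex. For all $x,z$, all $a\in S$, and
$0<\theta<1$,
\begin{gather}
 c\bigl(x,T(\theta x+(1-\theta)z)\bigr)
 \le c(x,a)+\frac{1-\theta}\theta\,c(z,a),\label{eq:mid}\\
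 c(w_2,Tw_1)\le J(x,z),\qquad
 c(x,a)\le3c(w_i,a)+2J(x,z)\quad(i=1,2).\label{eq:thirds}
\end{gather}
\end{lemma}
\begin{proof}
Put $w=\theta x+(1-\theta)z$. By \eqref{eq:affine}, the number
$\theta c(x,a)+(1-\theta)c(z,a)-c(w,a)$ is independent of $a$. It is
nonnegative for $a=Tw$, which proves convexity. The same independence gives,
for all $a,a'\in S$,
\begin{equation}\label{eq:exchange}
 \theta c(x,a')+(1-\theta)c(z,a')
 \le c(w,a')+\theta c(x,a)+(1-\theta)c(z,a).
\end{equation}
The choice $a'=Tw$ proves \eqref{eq:mid}.

Now let $a$ attain the minimum in \eqref{eq:Jmin}, and write $J=J(x,z)$.
With $\theta=2/3$ and $\theta=1/3$, \eqref{eq:exchange} yields
\[
 \tfrac23c(x,a')+\tfrac13c(z,a')\le c(w_1,a')+\tfrac23J,\qquad
 \tfrac13c(x,a')\le c(w_2,a')+\tfrac23J .
\]
Since $a'$ is arbitrary, these imply the second part of \eqref{eq:thirds}.
For $a'=Tw_1$ the first inequality gives $c(z,a')\le2J$. As
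$w_2=(w_1+z)/2$ and $c(w_1,a')=0$, convexity gives $c(w_2,a')\le J$.
\end{proof}

The next lemma reduces other orders to order two on the balls used in
\eqref{eq:local}.

\begin{lemma}\label{lem:order}
For $r>0$ and $A\ge1$ there is $A'=A'(r,A)\ge1$ with the following property.
If $t>0$, $R=R(x,t)$, $|y-x|\le R/2$ and $a\in S$, then
\[
 c_r(y,a)\le At\ \Longrightarrow\ c(y,a)\le A'tR^{2-r},\qquad
 c(y,a)\le AtR^{2-r}\ \Longrightarrow\ c_r(y,a)\le A't .
\]
\end{lemma}
\begin{proof}
After a dilation we may assume that $R=1$. Then $t\le1$ and $b(y)\le3/2$, so
either hypothesis bounds $|y-a|$ in terms of $r$ and $A$. If $b(x)\ge3/4$,
then $1/4\le b(y)\le|y-a|$, and $c_r(y,a)$ is comparable to $c(y,a)$ by the
mean value theorem. If $b(x)<3/4$, then $t\ge1-(3/4)^r$, and the conclusions
hold because both excesses are bounded.
\end{proof}

\subsection{Two contractions of a log-concave measure}
\begin{lemma}\label{lem:lc}
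Let $P$ be log-concave of dimension $k$.
\begin{enumerate}
\item[(i)] For every Borel set $F\subset\R^D\times\R^D$,
\[
 (P\otimes P)\{(x,z):(w_1,w_2)\in F\}\le3^k(P\otimes P)(F).
\]
\item[(ii)] If $V'\subset V$ are Borel sets, $V$ is convex, and
$P(V')\ge P(V)/2>0$, then
\[
 \int_V\frac{dP(x)}{P\bigl(\frac12(x+V')\bigr)}\le2\cdot4^k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Work in the affine subspace carrying the density $f$ of $P$.
Log-concavity gives $f(x)f(z)\le f(w_1)f(w_2)$, and the map
$(x,z)\mapsto(w_1,w_2)$ has Jacobian $3^{-k}$. This proves (i).

For a Borel set $A$ put $I(A)=\int_A\sqrt f$. Then
\begin{equation}\label{eq:sqrt}
 P\bigl(\tfrac12(x+A)\bigr)=2^{-k}\int_Af\bigl(\tfrac{x+z}2\bigr)\,dz
 \ge2^{-k}\sqrt{f(x)}\,I(A).
\end{equation}
Let $f_*=\sup_Vf$. Since $\frac12(x+V)\subset V$ for $x\in V$,
\eqref{eq:sqrt} gives $\sqrt{f_*}\,I(V)\le2^kP(V)$. In particular, $f_*$ and
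$I(V)$ are finite. Also $\sqrt{f_*}\,I(V')\ge P(V')\ge P(V)/2$. By
\eqref{eq:sqrt} with $A=V'$, the integral in (ii) is at most
$2^kI(V)/I(V')\le2\cdot4^k$.
\end{proof}

\subsection{The functional and Voronoi partitions}
Let $u(x,t)\in[0,1]$ be Borel and nondecreasing in $t\ge0$. Write $\Psi_u$
for the functional \eqref{eq:Psi} formed with $u$. For every Borel function
$s\ge0$ and every $A\ge1$,
\begin{equation}\label{eq:Psi-basic}
 \lambda\le\Psi_u(\lambda)\le\int s\,dP+\lambda\int\frac{dP(x)}{u(x,s(x))},
 \qquad \Psi_u(\lambda)\le\Psi_u(A\lambda)\le A\Psi_u(\lambda).
\end{equation}
Indeed, $tu(x,t)<\lambda$ holds for $t<\lambda$ and fails for
$t\ge s(x)+\lambda/u(x,s(x))$. Also $tu(x,t)<A\lambda$ implies
$(t/A)u(x,t/A)<\lambda$.

Given an ordered codebook, assign each point to its first nearest center.
The resulting Voronoi cells are intersections of open and closed
half-spaces, so they form a partition into convex Borel sets. We shall use
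Markov's inequality in the following form. If $P(V)>0$ and $\bar c$ is the
$P$-average of $c_r(\cdot,a)$ over $V$, then
\begin{equation}\label{eq:half}
 V'=\{z\in V:c_r(z,a)\le2\bar c\}\quad\text{satisfies}\quad P(V')\ge P(V)/2 .
\end{equation}

\section{Upper Asymptotics for the Constrained Excess}\label{sec:upper}
\subsection{A greedy codebook}
\begin{proposition}\label{prop:greedy}
Let $P$ be log-concave of dimension $k$, and let $r>0$, $A\ge1$, $M\ge2$.
Let $N(x,t)\subset\R^D$ be sets increasing in $t$, such that
$\{(x,t,z):z\in N(x,t)\}$ is Borel. Suppose that for $t>0$, $z\in N(x,t)$
and $a\in S$,
\begin{gather}
 c_r(w_2,Tw_1)\le At,\tag{G1}\\
 \min_{i=1,2}c_r(w_i,a)\le At\quad\Longrightarrow\quad c_r(x,a)\le MAt.
 \tag{G2}
\end{gather}
Put $u(x,t)=P(N(x,t))$. If $\Psi_u(\lambda)<\infty$, there is a codebook
$\alpha$ with
\[
 \Delta_r(\alpha)\le2AM^2\,\Psi_u(\lambda),\qquad
 |\alpha|\le\frac{4M^3}{M-1}\,3^k\,\frac{\Psi_u(\lambda)}\lambda .
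\]
\end{proposition}
\begin{proof}
\textit{Construction.} For $j\in\mathbb Z$ put
\[
 t_j=M^j,\qquad \beta_j=\frac\lambda{2M3^kt_j}.
\]
We select centers in stages of increasing $j$. Let $e(x)$ be the minimum of
$c_r(x,a)$ over the centers selected so far, with $e=\infty$ if there are
none. At stage $j$, as long as some $a\in S$ satisfies
\[
 P\{x:e(x)>At_j,\ c_r(x,a)\le At_j\}>\beta_j,
\]
add such a center and update $e$. Nothing is added while $\beta_j\ge1$, so
the construction starts from the empty set at a finite stage.

Let $e_j$ be the function $e$ at the end of stage $j$, and set
\[
 p_j=P\{e_{j-1}>At_j\},\qquad \delta_j=P\{x:t_ju(x,t_j)<\lambda\}.
\]
Each addition at stage $j$ decreases $P\{e>At_j\}$ by more than $\beta_j$.
The stage therefore adds at most $p_j/\beta_j$ centers. When it ends,
\begin{equation}\label{eq:stop}
 P\{y:e_j(y)>At_j,\ c_r(y,a)\le At_j\}\le\beta_j
 \qquad\text{for every }a\in S .
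\end{equation}

\textit{Decay of the uncovered mass.} Suppose that $e_j(x)>At_{j+1}$ and
$z\in N(x,t_j)$. By (G1) and (G2), the pair $(w_1,w_2)$ belongs to
\[
 F=\{(y,y'):e_j(y)>At_j,\ e_j(y')>At_j,\ c_r(y',Ty)\le At_j\}.
\]
Integrate first in $y'$ and use \eqref{eq:stop} with $a=Ty$. This gives
$(P\otimes P)(F)\le\beta_jP\{e_j>At_j\}\le\beta_jp_j$. By
Lemma~\ref{lem:lc}(i),
\[
 \int_{\{e_j>At_{j+1}\}}u(x,t_j)\,dP(x)\le3^k\beta_jp_j
 =\frac\lambda{t_j}\cdot\frac{p_j}{2M}.
\]
Outside a set of mass $\delta_j$ we have $u(x,t_j)\ge\lambda/t_j$. Hence
\begin{equation}\label{eq:good}
 p_{j+1}\le\delta_j+\frac{p_j}{2M}.
\end{equation}

\textit{Summation.} Since $tu(x,t)$ is nondecreasing in $t$,
\[
 \Psi_u(\lambda)\ge\sum_j(t_j-t_{j-1})\delta_j
 =\frac{M-1}M\sum_jt_j\delta_j .
\]
The sums $Z_\ell=\sum_{j\le\ell}t_jp_j$ are finite because $p_j\le1$.
Multiplying \eqref{eq:good} by $t_{j+1}$ and summing over $j\le\ell$ gives
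$Z_\ell\le Z_{\ell+1}\le M\sum_jt_j\delta_j+Z_\ell/2$. Thus
\[
 Z:=\sum_{j\in\mathbb Z}t_jp_j\le\frac{2M^2}{M-1}\Psi_u(\lambda).
\]
The set $\alpha$ of all selected centers satisfies
$|\alpha|\le\sum_jp_j/\beta_j=2M3^kZ/\lambda$. The final function $e$ is at
most $e_{j-1}$ for every $j$, so
\[
 \int e\,dP=\int_0^\infty P\{e>s\}\,ds
 \le\sum_jA(t_{j+1}-t_j)p_j=A(M-1)Z .
\]
In particular $\alpha$ is nonempty, and both estimates follow.
\end{proof}

\subsection{Proof of the upper estimates}
The finiteness of $\Psi$ and $\Psi_r^\circ$, which we use here, is proved
independently in Section~\ref{sec:lower}.

\begin{proof}[Proof of the upper estimates in Theorem~\ref{thm:cap}]
Take $N(x,t)=\{z:c(x,Tz)\le t\}$, so that $u=m$. For $z\in N(x,t)$,
\eqref{eq:Jmin} gives $J(x,z)\le t$. By \eqref{eq:thirds}, conditions (G1)
and (G2) hold with $r=2$, $A=1$ and $M=5$. Proposition~\ref{prop:greedy}
gives a codebook with $\Delta_2(\alpha)\le50\Psi(\lambda)$ and
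$|\alpha|\le125\cdot3^k\Psi(\lambda)/\lambda$. This proves
\eqref{eq:main-up} and the upper bound in \eqref{eq:main-pen}.
\end{proof}

If $P$ is replaced by a comparable probability, then $\Delta_r(\alpha)$, $m$
and $m_r^\circ$ change by bounded factors. By \eqref{eq:Psi-basic}, so do
$\Psi$ and $\Psi_r^\circ$. In proving the comparisons of
Theorem~\ref{thm:dim} we may therefore assume that $P$ is log-concave.

\begin{proof}[Proof of the upper estimate in \eqref{eq:all-r}]
Take $N(x,t)=\{z\in\Bc(x,R/2):c_r(x,Tz)\le t\}$ with $R=R(x,t)$, so that
$u=m_r^\circ$. Let $z\in N(x,t)$. Lemma~\ref{lem:order} applies at $x$,
$w_1$ and $w_2$. The constants $A_i\ge1$ below depend only on $r$.

First, $J(x,z)\le c(x,Tz)\le A_1tR^{2-r}$. By \eqref{eq:thirds} and
Lemma~\ref{lem:order}, $c_r(w_2,Tw_1)\le A_2t$. Next, suppose that
$c_r(w_i,a)\le A_2t$. Then $c(w_i,a)\le A_3tR^{2-r}$, so \eqref{eq:thirds}
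gives $c(x,a)\le(3A_3+2A_1)tR^{2-r}$, and hence $c_r(x,a)\le A_4t$. Thus
Proposition~\ref{prop:greedy} applies with $A=A_2$ and
$M=\max\{2,A_4/A_2\}$.
\end{proof}

\section{Lower Asymptotics and the Dimension Formulas}\label{sec:lower}
\begin{proof}[Proof of the lower estimates in Theorem~\ref{thm:cap}]
Fix a codebook $\alpha$. Its excess is finite because a log-concave
probability has a finite second moment. Let $V$ be a Voronoi cell of
positive mass, with center $a$. Take $\bar c$ and $V'$ from \eqref{eq:half}
with $r=2$, and put $s(x)=c(x,a)+2\bar c$ on $V$. For $x\in V$ and
$z\in V'$, \eqref{eq:mid} gives $c(x,T(\frac{x+z}2))\le s(x)$. Therefore
\[
 m(x,s(x))\ge P\bigl(\tfrac12(x+V')\bigr)\qquad(x\in V).
\]
Summation over the cells gives $\int s\,dP=3\Delta_2(\alpha)$. By
\eqref{eq:Psi-basic} and Lemma~\ref{lem:lc}(ii),
\[
 \Psi(\lambda)\le3\Delta_2(\alpha)+2\cdot4^k\lambda|\alpha| .
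\]
This proves that $\Psi$ is finite and gives the lower bound in
\eqref{eq:main-pen}. If $|\alpha|\le4^{-k-1}\Psi(\lambda)/\lambda$, the last
term is at most $\Psi(\lambda)/2$, and \eqref{eq:main-low} follows.
\end{proof}

\begin{proof}[Proof of the lower estimate in \eqref{eq:all-r}]
Fix a codebook $\alpha$ and $0<\lambda\le1/2$. Put
$\ell=\lambda^{1/r}/(4\sqrt D)$. For $a\in\alpha$, let
$Q_i=a+[-2^i\ell,2^i\ell)^D$. Keep the cube $Q_0$, and cut each shell
$Q_{i+1}\setminus Q_i$, $i\ge0$, into at most $(8D)^D$ half-open cubes of
side $2^i\ell/(2D)$. Every cube $Q$ of this partition satisfies
\begin{equation}\label{eq:whitney}
 \diam Q\le\tfrac12\max\{|x-a|,\lambda^{1/r}\}\qquad(x\in Q).
\end{equation}
On $K\setminus Q_0$, the values of $\|x-a\|_\infty$ are at least $\ell$ and
lie in an interval of length $\diam K$. Thus at most $C\log(1/\lambda)$
cubes meet $K$, with $C$ independent of $a$. Intersect the Voronoi cell of
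each $a$ with its cubes. We obtain at most $C|\alpha|\log(1/\lambda)$ convex
pieces of positive mass.

On such a piece $V$, with center $a$, take $\bar c$ and $V'$ from
\eqref{eq:half} and put
\[
 s(x)=c_r(x,a)+2\bar c+\lambda .
\]
Let $x\in V$, $z\in V'$ and $R=R(x,s(x))$. Then
$R\ge\max\{|x-a|,\lambda^{1/r}\}$, so $|z-x|\le R/2$ by \eqref{eq:whitney}.
Lemma~\ref{lem:order} bounds both $c(x,a)$ and $c(z,a)$ by
$A_1s(x)R^{2-r}$. By \eqref{eq:mid} and a second application of that lemma,
$c_r(x,T(\frac{x+z}2))\le A_2s(x)$. Here $A_1,A_2\ge1$ depend only on $r$.
Since $\frac{x+z}2\in\Bc(x,R/2)$, we conclude that
\[
 m_r^\circ(x,A_2s(x))\ge P\bigl(\tfrac12(x+V')\bigr).
\]
Now \eqref{eq:Psi-basic} and Lemma~\ref{lem:lc}(ii) give
\[
 \Psi_r^\circ(\lambda)\le A_2\bigl(3\Delta_r(\alpha)+\lambda\bigr)
 +2\cdot4^kC\lambda|\alpha|\log(1/\lambda).
\]
Take the infimum over $\alpha$.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:dim}]
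For $r=2$, the comparison $\Phi_2\asymp\Psi$ follows from
\eqref{eq:main-pen}. Suppose that $K\cap S=\varnothing$, and fix $a_0\in S$.
A center far enough from $K$ can be replaced by $a_0$ without increasing any
distance from $K$. So, at every order, we may restrict the centers to one
bounded set. For these centers and for $x\in K$, the numbers $b(x)$ and
$|x-a|$ lie in a fixed compact subinterval of $(0,\infty)$. Hence
$c_r\asymp c$, and
\begin{equation}\label{eq:separated}
 \Delta_{n,r}\asymp\Delta_{n,2},\qquad\Phi_r\asymp\Phi_2\asymp\Psi .
\end{equation}

For every $S$, dominated convergence along a dense sequence of centers gives
$\Delta_{n,r}\downarrow0$. Thus \eqref{eq:dim} follows from \eqref{eq:all-r}
and Lemma~\ref{lem:transfer}.

Finally, let $\nu=P\otimes dt$ on $K\times(0,1)$ and $g=t\,m_r^\circ(x,t)$.
Since $K$ is compact, there is $t_*\ge1$ with $m_r^\circ(x,t_*)=1$ on $K$.
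For $\lambda\le1$ and $x\in K$, the set of $t>0$ with
$t\,m_r^\circ(x,t)<\lambda$ is an initial interval of length at most $t_*$.
Therefore
\[
 \nu\{g<\lambda\}\le\Psi_r^\circ(\lambda)\le t_*\,\nu\{g<\lambda\}.
\]
By Markov's inequality and the layer-cake formula, the supremum in
\eqref{eq:crit} equals
$\liminf_{\lambda\downarrow0}\log\nu\{g<\lambda\}/\log\lambda$. This is
$1/(1+\overline d_r)$ by \eqref{eq:dim}. The same arguments apply to $m$ and
$\Psi$ whenever $\Phi_r\asymp\Psi$.
\end{proof}

\section{Dimension-Free Estimates for Gaussian Sources}\label{sec:gauss}
Translate $P$ and $S$ so that $x_0=0$. Lemma~\ref{lem:segment} and
\eqref{eq:half} hold in a Hilbert space with the same proofs.

\subsection{Translates of a symmetric convex set}
Let $\mathcal K$ be the unit ball of the Cameron--Martin space of $P$, and
let $\mathsf N$ be the standard normal distribution function. We use two
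classical inequalities \cite{Bog}, valid for a closed symmetric set $B$ and
$\rho\ge0$. They are the Gaussian isoperimetric inequality and the shift
inequality:
\begin{equation}\label{eq:borell}
 P(B+\rho\mathcal K)\ge\mathsf N\bigl(\mathsf N^{-1}(P(B))+\rho\bigr),\qquad
 P(B+g)\ge e^{-\rho^2/2}P(B)\quad(g\in\rho\mathcal K).
\end{equation}
The following way of combining them is standard; compare \cite{KL,DFMS,Der}.

\begin{lemma}\label{lem:shift}
If $n\ge2$ and $B$ is closed, convex and symmetric with $P(B)\ge n^{-3}$,
then
\[
 P\{x:P(x+2B)<n^{-30}\}\le n^{-12}.
\]
\end{lemma}
\begin{proof}
Put $\kappa=\sqrt{6\log n}$. Since $\mathsf N(-s)\le e^{-s^2/2}$ for
$s\ge0$, we have $\mathsf N^{-1}(P(B))\ge-\kappa$. Hence
$P(B+3\kappa\mathcal K)\ge\mathsf N(2\kappa)\ge1-n^{-12}$. If $x\in B+g$ with
$g\in3\kappa\mathcal K$, then $x+2B\supset g+B$. The latter set has mass at
least $e^{-9\kappa^2/2}n^{-3}=n^{-30}$.
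\end{proof}

\subsection{From small balls to caps}
A center that nearly attains $\tau_n(x)$ depends on $x$. For this reason
Lemma~\ref{lem:shift}, which has an exceptional set of points $x$, cannot be
applied to a set built from that center. We apply it to sets built from an
independent random point.

\begin{proposition}\label{prop:gauss}
For every $n\ge2$ there is a Borel set $\Omega$ with $P(\Omega)\le n^{-8}$
such that
\[
 \varrho_{n^{34}}(x)\le17\,\tau_n(x)\qquad(x\notin\Omega).
\]
\end{proposition}
\begin{proof}
\textit{The exceptional set.} Let $\gamma$ be the law of $X/\sqrt2$. For
each $y$, the function
\[
 u\longmapsto J(y+u,y-u)=c(y+u,Ty)+c(y-u,Ty)
\]
is even, convex and continuous. Let $\zeta(y)$ be the least $s\ge0$ with
$\gamma\{u:J(y+u,y-u)\le s\}\ge n^{-3}$, and put
\[
 B_y=\{u:J(y+u,y-u)\le\zeta(y)\}.
\]
The set $B_y$ is closed, convex and symmetric, and
$P(2B_y)\ge P(\sqrt2B_y)=\gamma(B_y)\ge n^{-3}$. By Fubini's theorem,
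$\zeta$ and $(x,y)\mapsto P(x+4B_y)$ are Borel. Define
\[
 L_x=\{y:P(x+4B_y)<n^{-30}\},\qquad\Omega=\{x:\gamma(L_x)>n^{-4}\}.
\]
Lemma~\ref{lem:shift}, applied to $2B_y$ for each $y$, gives
$\int\gamma(L_x)\,dP(x)\le n^{-12}$. Hence $P(\Omega)\le n^{-8}$.

\textit{Midpoints suited to a center.} Fix $x\notin\Omega$ and $a\in S$, and
put $t=\max\{c(x,a),\sigma_n(a)\}$. Let
\[
 G=\bigl\{y:\gamma\{u:c(y+u,a)\le t,\ c(y-u,a)\le t\}\ge n^{-3}\bigr\}.
\]
If $Y$ and $U$ are independent with law $\gamma$, then $Y+U$ and $Y-U$ are
independent with law $P$. Both satisfy $c(\cdot,a)\le t$ with probability at
least $n^{-2}$. Hence $\gamma(G)\ge n^{-2}-n^{-3}\ge n^{-3}$, and
\begin{equation}\label{eq:G}
 \gamma(G\setminus L_x)\ge n^{-3}-n^{-4}\ge n^{-4}.
\end{equation}
Let $y\in G$. Convexity gives $c(y,a)\le t$, and \eqref{eq:Jmin} gives
$\zeta(y)\le2t$. By \eqref{eq:J},
\begin{equation}\label{eq:4t}
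 c(y+u,a)\le J(y+u,y-u)+2c(y,a)\le4t\qquad(u\in B_y).
\end{equation}

\textit{The contracted sample.} Let $Y\sim\gamma$ and $Q\sim P$ be
independent. The vector $\frac45Y+\frac15Q$ has covariance
$(\frac8{25}+\frac1{25})\Sigma$, so we may take it to be $W$. By
\eqref{eq:G} and the definition of $L_x$, the event
\[
 Y\in G\setminus L_x,\qquad Q\in x+4B_Y
\]
has probability at least $n^{-34}$. On this event the point $z=Y+(Q-x)/4$
satisfies $c(z,a)\le4t$ by \eqref{eq:4t}, and $W=\frac15x+\frac45z$. Thus
\eqref{eq:mid} gives
\[
 c(x,TW)\le c(x,a)+4c(z,a)\le17t .
\]
This proves that $\varrho_{n^{34}}(x)\le17t$. The set $\Omega$ does not
depend on $a$, so we may take the infimum over $a\in S$.
\end{proof}

\subsection{Proof of the Gaussian estimates}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
With $\delta=|x-w|$, the triangle inequality gives
\[
 c(x,Tw)\le(b(w)+\delta)^2-(b(w)-\delta)_+^2\le4\delta\,(b(w)+\delta).
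\]
The bound on $\Theta$ follows from $b(W)\le b(0)+|W|$ and
$\E|X|^4\le3(\tr\Sigma)^2$.

Let $N\ge2$. Markov's inequality gives $\varrho_N(x)\le2\E c(x,TW)$. There
is also $a\in S$ with $\|c(\cdot,a)\|_{L^2(P)}\le\Theta$, and then
$\sigma_N(a)\le2\Theta$. Therefore
\begin{equation}\label{eq:L2}
 \|\varrho_N\|_{L^2(P)}\le2\Theta,\qquad\|\tau_N\|_{L^2(P)}\le3\Theta .
\end{equation}

Fix $x$. The event that $c(x,TW_i)>\varrho_n(x)$ for all $2\le i\le n^2$ is
independent of $W_1$, and its probability is at most
$(1-1/n)^{n^2-1}\le e^{1-n}\le1/n$. Using the center $TW_1$ on this event,
we obtain
\[
 \E\min_{i\le n^2}c(x,TW_i)\le\varrho_n(x)+\frac1n\E c(x,TW).
\]
Integration in $x$ proves the first estimate in \eqref{eq:chain}.

Proposition~\ref{prop:gauss}, the Cauchy--Schwarz inequality on $\Omega$,
and \eqref{eq:L2} give
$\mathcal R_{n^{34}}\le17\mathcal T_n+2\Theta n^{-4}$. This proves the
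second estimate.

For the third, let $|\alpha|\le n$. If a Voronoi cell $V$ with center $a$
has mass at least $2n^{-4}$, then $\sigma_{n^4}(a)\le2\bar c$ by
\eqref{eq:half}. Hence $\int_V\tau_{n^4}\,dP\le3\int_Vc(x,a)\,dP(x)$. The
other cells have total mass at most $2n^{-3}\le n^{-2}$. By \eqref{eq:L2}
they contribute at most $3\Theta/n$. Take the infimum over $\alpha$.

Applying the three estimates with $n^{136}$, $n^4$ and $n$, respectively,
gives \eqref{eq:oblivious}.
\end{proof}

\section{Geometric Examples}\label{sec:examples}
\subsection{A Cantor constraint of intermediate dimension}
\begin{example}\label{ex:cantor}
Let $P$ be uniform on $[0,1]\times\{0\}$. For
$z=\sum_i\varepsilon_i2^{-i}\in[0,1)$, with terminating expansions at dyadic
points, put
\[
 g(z)=\sum_i2\varepsilon_i3^{-i},\qquad G(z)=\int_0^zg,\qquad
 a(z)=\Bigl(g(z),\sqrt{4+2zg(z)-2G(z)-g(z)^2}\Bigr).
\]
Let $S$ be the closure of $a([0,1))$. The expression under the root lies in
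$[3,6]$, so $K\cap S=\varnothing$. We have
\[
 |(x,0)-a(z)|^2=x^2+4-2\bigl(G(z)+g(z)(x-z)\bigr).
\]
Since $G$ is convex, we may take $T(x,0)=a(x)$, and
\[
 c((x,0),a(z))=2\int_z^x\bigl(g(v)-g(z)\bigr)\,dv .
\]
The quantity $zg(z)-G(z)=\max_{0\le x\le1}(xg(z)-G(x))$ is a Lipschitz
function of $g(z)$. Thus $\mu$ is a bi-Lipschitz image of the uniform Cantor
measure, and it is Ahlfors regular of dimension $d=\log2/\log3$.

If $x$ and $z$ lie in one dyadic interval of length $2^{-j}$, the excess is
at most $2\cdot6^{-j}$. If $|x-z|\ge3\cdot2^{-j}$, two such intervals lie
between them. The function $g$ varies by at least $3^{-j}$ across the one
nearer to $z$, so the excess is at least $2\cdot6^{-j}$. Hence
$m((x,0),t)\asymp t^s$ for $0<t\le1$, uniformly in $x$, where
$s=\log2/\log6$. It follows that $\Psi(\lambda)\asymp\lambda^{1/(1+s)}$ for
$\lambda\le1$. By Theorem~\ref{thm:cap} and \eqref{eq:separated}, for every
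$r>0$,
\[
 \Delta_{n,r}\asymp n^{-1/s},\qquad
 \frac d2<\underline d_r=\overline d_r=\frac d{1+d}<d .
\]
\end{example}

\subsection{Orders below one}
\begin{example}\label{ex:plane}
Let $P$ be uniform on $[0,1]^{d+1}$, where $d\ge1$, and let
$S=\{x_{d+1}=0\}$. For $0<t\le1$ we have $R\asymp b(x)+t^{1/r}$, and the cap
$S\cap\Bc(x,R)$ is a $d$-dimensional ball of squared radius
$R^2-b(x)^2\asymp tR^{2-r}$. Thus
\[
 m_r^\circ(x,t)\asymp R\,(tR^{2-r})^{d/2}.
\]
Split the integral in \eqref{eq:crit} at $t=b(x)^r$. It is finite exactly
when $p<2/(d+2)$ and $p<(r+1)/(r+d+1)$. Therefore
\[
 \overline d_r=\max\Bigl\{\frac d2,\frac d{1+r}\Bigr\}.
\]
Without the restriction $z\in\Bc(x,R/2)$ in \eqref{eq:local}, the first
factor $R$ would be absent. The formula would then give
$\max\{d/2,(d-1)/(1+r)\}$, which is too small for $r<1$.
\end{example}

\subsection{Suprema of Gaussian processes}
\begin{example}\label{ex:width}
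Apart from continuity and the finiteness of $\Theta$, the proof of
\eqref{eq:chain} uses no property of $c$ other than \eqref{eq:affine}. Let
$S\subset\R^D$ be compact, let $X$ be standard Gaussian, and put
\[
 h(x)=\max_{a\in S}\langle a,x\rangle,\qquad
 \omega(S)=\E h(X),\qquad c(x,a)=h(x)-\langle a,x\rangle .
\]
Then \eqref{eq:affine} holds for a Borel maximizer $T$, which we may choose
constant on rays. Thus $TW$ and $TX$ have the same law. Moreover,
$c(x,a)\le h(x)+h(-x)$, so the equivalence of moments of Gaussian seminorms
gives $\Theta\le C\omega(S)$. Let $\alpha_N$ consist of the maximizers in
$N$ independent Gaussian directions. By \eqref{eq:oblivious}, for $n\ge2$,
\[
 \omega(S)-\E\,\omega(\alpha_{n^{272}})
 \le51\inf_{\alpha\subset S,\ |\alpha|\le n}
 \bigl(\omega(S)-\omega(\alpha)\bigr)+\frac{C'\omega(S)}n,
\]
with an absolute constant $C'$. The sparsification theorems of
\cite{DNOS,Nad} give worst-case sizes for subsets with added shifts, and
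\cite{DNOS} shows that no dimension-free size exists for subsets without
shifts. The estimate above compares a sampled subset with the best unshifted
subset of the given $S$.
\end{example}

\subsection{The role of the hypotheses}
\begin{example}[Sources that are not log-concave]\label{ex:fail}
Let $P$ be the law of $(\xi,\xi^2/4)$, with $\xi$ uniform on $[0,1]$. Let $S$
consist of the focus $(0,1)$ and the directrix $\R\times\{-1\}$ of this
parabola, and let $T$ send $K$ to the directrix. The focus gives
$\Delta_{1,2}=0$. However, $m(x,t)\le2\sqrt t$ on $K$, so
$\Psi(\lambda)\ge(\lambda/2)^{2/3}$. The lower estimate of
Theorem~\ref{thm:cap} fails.

Next let $S$ be the unit circle. Give mass $1-\varepsilon$ uniformly to the
concentric circle of radius $\varepsilon^3$, and mass $\varepsilon$
uniformly to that of radius $1/2$. At angle $\theta$ the excess is
$2|x|(1-\cos\theta)$. For all sufficiently small $\lambda$, with absolute
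implied constants,
\[
 \Phi_2(\lambda)\asymp\lambda^{2/3}\Bigl(\int|x|\,dP\Bigr)^{1/3}
 \asymp\varepsilon^{1/3}\lambda^{2/3},\qquad
 \Psi(\lambda)\asymp\lambda^{2/3}\int|x|^{1/3}\,dP
 \asymp\varepsilon\lambda^{2/3}.
\]
So the upper estimate does not hold uniformly over all planar sources
either.
\end{example}

\begin{example}[Samples without contraction]\label{ex:shrink}
Let $P=N(0,I_D)$, and let $S$ consist of the origin and the centered sphere
of radius $\rho=2(\sqrt D-D^{1/4})$. Then $c(x,0)=2\rho(|x|-\rho/2)_+$, so
$\Delta_{1,2}=O(D^{3/4})$, while $\Theta=O(D)$. Fix $N$ and let
$D\to\infty$. With probability tending to one, $N$ independent samples from
$P$ all project to the sphere and are almost orthogonal to an independent
source point. Their expected excess is therefore at least $(4-o(1))D$. Hence
\eqref{eq:oblivious} fails, for any choice of absolute constants and
exponent, if the $W_i$ are drawn from $P$ itself.

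Some additive term in \eqref{eq:oblivious} is also necessary. For
$P=N(0,1)$ and $S=\{-1,1\}$, we have $\Delta_{2,2}=0$ and $\mathcal E_N>0$
for every $N$.
\end{example}

\appendix
\section{Penalized Errors and Dimensions}
\begin{lemma}\label{lem:transfer}
If $\Delta_{n,r}\downarrow0$, then
\[
 1+\underline d_r=\liminf_{\lambda\downarrow0}
 \frac{\log\lambda}{\log\Phi_r(\lambda)},\qquad
 1+\overline d_r=\limsup_{\lambda\downarrow0}
 \frac{\log\lambda}{\log\Phi_r(\lambda)}.
\]
\end{lemma}
\begin{proof}
The number $\overline d_r$ is the infimum of those $s>0$ for which
$\Delta_{n,r}\le n^{-1/s}$ holds for all large $n$. For $\underline d_r$,
the inequality is required for infinitely many $n$. Also
$\lambda\le\Phi_r(\lambda)\to0$, so both limits in the statement are at
least one.

If $\Delta_{n,r}\le n^{-1/s}$, then
$\Phi_r(\lambda_n)\le2\lambda_n^{1/(1+s)}$ for $\lambda_n=n^{-1-1/s}$. Since
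$\Phi_r$ is nondecreasing and $\lambda_{n+1}/\lambda_n\to1$, the two limits
are at most $1+\underline d_r$ and $1+\overline d_r$, respectively.

Conversely, suppose that $\Phi_r(\lambda)<\lambda^{1/(1+s)}$. Then some
$n'\le\lambda^{-s/(1+s)}$ has $\Delta_{n',r}\le\lambda^{1/(1+s)}$. Hence
$n=\lfloor\lambda^{-s/(1+s)}\rfloor$ satisfies $\Delta_{n,r}\le n^{-1/s}$.
As $\lambda\downarrow0$, this $n$ tends to infinity and takes every large
integer value. This gives both reverse inequalities.
\end{proof}

\end{document}
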